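# Boundedness of the Dual Sequences in Distributed Dual Descent for Linear Programming Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao's distributed algorithm for linear programming decreases an augmented Lagrangian in both the primal and the dual variables. Its convergence rests on two hypotheses, feasibility of the algorithm and boundedness of the dual sequences, which are to be secured through initialization. We ask whether these hypotheses can be checked from the input, and prove that they cannot. For all positive rational control parameters with dual coefficient at most $10^{-4}$ times the penalty, there is one fixed linear program for which both hypotheses are undecidable. The initial multipliers are also fixed, and only one coordinate of the initial primal point varies. The algorithm simulates a counter machine exactly: it converges linearly if the machine runs forever, and its multipliers diverge if the machine halts. Convergence to a primal–dual solution remains undecidable when bounds are built into the dual update. The construction also shows that it is undecidable whether cyclic coordinate descent for a fixed nonnegative least squares problem converges to the origin.

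**Mathematics Subject Classification:** 90C05, 90C20, 90C60, 68W15, 03D35

## I. Introduction

The question treated here comes from the algorithm that Tao [1] proposed for the huge linear programs of turbulence modeling. Its distinctive feature is that the multipliers take descent steps, so that the augmented Lagrangian decreases monotonically. Convergence is argued in [1] provided that the algorithm is feasible and the dual sequences are bounded. There, and in the sequel [2], the hypotheses are left to be secured through initial and parameter values. Sun and Sun [3] also identify boundedness as the main difficulty of unscaled dual descent, and they obtain a bounded subsequence from a regularity condition at a primal limit point.

All of these are conditions on an infinite run. We ask whether the input suffices to check them:

*Given a rational linear program, rational parameters, and a rational initial point, can one decide whether the dual sequences stay bounded?*

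There are reasons to expect so. The optimal value is computable, every primal update is a strongly convex quadratic program, and every bounded run turns out to converge geometrically. Nevertheless, the answer is negative.

Undecidability is known for general piecewise affine and saturated linear systems [4–6], in which the interactions between coordinates can be chosen freely. For symmetric networks with an energy function, Šíma and Orponen [7] simulate space-bounded computations. For the simplex method and online gradient descent, prediction problems are PSPACE-hard [8, 9]. Here an unbounded computation must run in fixed dimension, through a positive definite interaction matrix, along a geometrically convergent descent. Moreover, each multiplier accumulates the whole history of its residual, so the computation leaves a trace in the very variables that must converge. We know of no earlier undecidability result for dual descent.

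The proof has four ingredients. (i) An error bound in the manner of Luo and Tseng [10] shows that the two hypotheses are equivalent. (ii) Large initial multipliers hold the common and slack variables at their bounds. (iii) An eight-variable track carries a number through eight Gauss–Seidel sweeps and then leaves no trace in the multipliers. This is the main device; its aim is that of Bennett's uncomputation [11]. (iv) A geometrically decaying clock schedules the tracks. Clock subnetworks are used in [7]; ours never stops, and it is exactly insensitive to the data.

Section II formulates the decision problem. Section III reduces the update rules, and Sec. IV constructs the simulation. The theorems on feasibility and boundedness are in Sec. V. Section VI discusses their scope.

## II. Formulation of decision problem

The primal problem is
$$
\text{minimize}\ \langle f,Z\rangle\quad\text{subject to}\quad G_i(Z)\le0\ \ (i=1,\dots,N),\quad -u\le Z\le u,
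$$
with $Z\in\mathbb R^n$ and affine vector functions $G_i$. We assume that it is solvable, with optimal value $f^*$. Following [1], the $i$-th consensus block has a copy $X_i\in[-u,u]$ of $Z$, three nonnegative slack vectors, and the residuals
$$
r_{p,i}=Z-X_i+Y_{p,i},\qquad r_{n,i}=X_i-Z+Y_{n,i},\qquad r_{G,i}=G_i(X_i)+Y_{G,i}.
$$
The slacks have finite upper bounds, large enough to admit an optimal solution. Collect the primal and slack variables into $v$, which ranges over a box $\mathcal B$. Collect the residuals into an affine map $r(v)$ with linear part $A$. The augmented Lagrangian is
$$
L(v,\mu)=\langle\hat f,v\rangle+\langle\mu,r(v)\rangle+\frac\rho2\|r(v)\|^2,\qquad \langle\hat f,v\rangle=\sum_i\langle f,X_i\rangle .
$$

One iteration updates the $M$ subblocks of each $X_i$ in order, then $Z$, and then the slacks. Each update minimizes $L$ plus a proximal term over the relevant box. The proximal term of a subblock is $\frac\sigma2\|X_{i,l}-X_{i,l}^k\|^2$; the positive weights used for $Z$ and the slacks will not matter. The iteration ends with
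$$
\mu_{\bullet,i}^{k+1}=\mu_{\bullet,i}^k-\alpha_\bullet\,r_{\bullet,i}(v^{k+1}),\qquad \bullet\in\{p,n,G\}. \tag{1}
$$
All parameters are positive constants, and arithmetic is exact. With $L^k=L(v^k,\mu^k)$, the updates give, as in [1, Lemma 2],
$$
L^k-L^{k+1}\ge c\,\Delta_k^2,\qquad \Delta_k=\|v^{k+1}-v^k\|+\|r(v^{k+1})\|. \tag{2}
$$
Here and below, $c$ and $C$ denote positive constants whose values may change.

The feasibility hypothesis of [1] requires that $L^0$ be large enough for $L^k$ to decrease to $Nf^*$. Accordingly, we call a run *feasible* if $L^k\ge Nf^*$ for all $k$.

**Lemma 1.** *Exactly one of the following holds.*

*(a) The run is feasible, and $(v^k,\mu^k)$ converges R-linearly to a Karush–Kuhn–Tucker (KKT) pair.*

*(b) $L^k\to-\infty$ and $\liminf_k\|\mu^k\|/k>0$.*

*Proof.* Let $\mathcal F$ be the smallest face of $\mathcal B$ containing $v^{k+1}$, and let $\mathcal N$ be the normal cone of $\mathcal B$ on its relative interior. The optimality conditions of the updates give $\nu\in\mathcal N$ with $\|\hat f+A^T\mu^{k+1}+\nu\|\le C\Delta_k$. Consider the linear system
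$$
\bar v\in\mathcal F,\qquad \bar\nu\in\mathcal N,\qquad r(\bar v)=0,\qquad \hat f+A^T\bar\mu+\bar\nu=0 .
$$
If it has no solution, the residual of its two equations is bounded away from zero under the two inclusions, because an affine image of a polyhedron is closed. There are finitely many faces, so the system is solvable whenever $\Delta_k$ is small enough. Hoffman's bound [12] then gives a solution within $C\Delta_k$ of $(v^{k+1},\mu^{k+1},\nu)$. This solution is a KKT pair, and $\langle\bar\nu,v^{k+1}-\bar v\rangle=0$. Hence
$$
|L^{k+1}-Nf^*|=\Big|\langle\mu^{k+1}-\bar\mu,r(v^{k+1})\rangle+\frac\rho2\|r(v^{k+1})\|^2\Big|\le C\Delta_k^2 .
$$

If $\liminf\Delta_k=0$, then $L^k$ decreases to $Nf^*$. By (2), $\Delta_k\to0$, and eventually $L^{k+1}-Nf^*\le C(L^k-L^{k+1})$. Thus $L^k-Nf^*$ and $\Delta_k$ decay geometrically, which gives (a). Otherwise (2) gives $L^k\le-ck$ for large $k$. Since $\mathcal B$ is bounded, (b) follows. ∎

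Feasibility, boundedness, and convergence to a KKT pair therefore pose the same decision problem.

## III. Reduced update rules

Take $N=1$ and scalar subblocks, $M=n$. Let $Q$ be a rational symmetric positive definite matrix, and let $s>0$ be rational. An $LDL^T$ factorization and the four-square theorem give a rational matrix $\Gamma$ with $\Gamma^T\Gamma=sQ$. We use the constraints $G(Z)=\Gamma(Z+u)\le0$ and write
$$
x=X+u,\qquad p=\frac{f-\mu_p+\mu_n+\Gamma^T\mu_G}{\rho s},
$$
$$
a=\frac{\alpha_G}{\rho},\quad \varepsilon_0=\frac{\sigma}{\rho s},\quad \varepsilon_1=\frac{\sigma+2\rho}{\rho s},\quad \varepsilon_2=\frac{\alpha_p+\alpha_n}{\rho s},\quad K=aQ+\varepsilon_2I. \tag{3}
$$
Suppose that $Z$ stays at $-u$, the slacks stay at zero, and the upper bounds of $X$ are inactive. For $k\ge1$ and $j=1,\dots,n$, the updates then read
$$
\begin{aligned}
&(Q_{jj}+\varepsilon_1)\,x_j^k=(D_j^k)_+,\qquad p^k=p^{k-1}-Kx^k,\\
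&D_j^k=\varepsilon_0x_j^{k-1}-p_j^{k-1}-\sum_{i<j}Q_{ji}x_i^k-\sum_{i>j}Q_{ji}x_i^{k-1}.
\end{aligned} \tag{4}
$$
We call $D_j^k$ the *drive* of the update. Furthermore, $L^k=-\langle f,u\rangle+\rho sE^k$, where
$$
E^k=\langle p^k,x^k\rangle+\tfrac12\langle x^k,(Q+(\varepsilon_1-\varepsilon_0)I)x^k\rangle .
$$
We first study (4) by itself. Fix a rational $p^0$ and a bounded set $\mathcal X$ of nonnegative initial vectors $x^0$.

**Lemma 2.** *The sequence $E^k$ is nonincreasing. There is $C$, independent of $m\ge1$ and $x^0\in\mathcal X$, such that $E^{m-1}\ge0$ implies $\sum_{k=0}^m\|x^k\|\le C$.*

*Proof.* The proximal minimizations and the update of $p$ give
$$
E^{k-1}-E^k\ge\tfrac12\varepsilon_0\|x^k-x^{k-1}\|^2+\varepsilon_2\|x^k\|^2 .
$$
Summing $x_j^k\big((Q_{jj}+\varepsilon_1)x_j^k-D_j^k\big)=0$ over $j$ gives $|\langle p^{k-1},x^k\rangle|\le C(\|x^k\|^2+\|x^{k-1}\|^2)$. Hence $E^k\le C(E^{k-1}-E^k)$, that is, $E^k\le\theta E^{k-1}$ for a fixed $\theta\in(0,1)$.

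If $E^{m-1}\ge0$, then $\varepsilon_2\|x^k\|^2\le E^{k-1}\le\theta^{k-1}E^0$ for $1\le k\le m-1$. This bounds $\sum_{k<m}\|x^k\|$ and $p^{m-1}$. One more sweep of (4) bounds $x^m$. ∎

To realize (4) within the full algorithm, take a large integer $R$ and set
$$
\begin{aligned}
&u=R\mathbf 1,\qquad f=\rho s\,p^0+R\mathbf 1-R\,\Gamma^T\mathbf 1,\\
&X^0=x^0-u,\quad Z^0=-u,\quad Y^0=0,\quad \mu_p^0=2R\mathbf 1,\quad \mu_n^0=R\mathbf 1,\quad \mu_G^0=R\mathbf 1 .
\end{aligned} \tag{5}
$$

**Lemma 3.** *For $R$ large enough, $-u$ is the unique optimal solution, and the following holds for every $x^0\in\mathcal X$. Up to and including the first $k$ with $E^k<0$, or forever if there is none, the algorithm follows (4), all multipliers lie in $[R/2,3R]$, and $L^k=f^*+\rho sE^k$.*

*Proof.* If $Z\ne-u$ is feasible and $R>\rho s\|p^0\|_\infty$, then
$$
\langle f,Z+u\rangle\ge\langle\rho sp^0+R\mathbf 1,Z+u\rangle>0.
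$$
For the other claims, use induction on $k$. By Lemma 2, $x^k$ and $\mu^k-\mu^0$ are bounded independently of $R$ in the stated range. Thus the upper bounds of $X$ are inactive. At their lower bounds, the objectives for $Z,Y_p,Y_n,Y_G$ have the gradients
$$
\mu_p^{k-1}-\mu_n^{k-1}-2\rho x^k,\quad \mu_p^{k-1}-\rho x^k,\quad \mu_n^{k-1}+\rho x^k,\quad \mu_G^{k-1}+\rho\Gamma x^k .
$$
All components are positive for large $R$, so these variables do not move. ∎

## IV. Simulation of counter machines

In this section $a,\varepsilon_0,\varepsilon_1,\varepsilon_2$ are arbitrary rationals in $[0,10^{-4}]$. We prescribe a trajectory of (4) and solve for the entries of $Q$. We repeatedly use the fact that a rational system $\delta=H\delta+\delta^0$ with $\|H\|_\infty<1$ has a rational solution of maximum norm at most $\|\delta^0\|_\infty/(1-\|H\|_\infty)$.

### A. The machine

Let $\mathcal H$ be a recursively enumerable set of positive integers. By Minsky [13], some machine with finitely many counters, started with $w$ in the first counter and zero in the others, halts exactly when $w\in\mathcal H$. Each nonhalting state $\theta$ acts on one counter $i(\theta)$. An increment state adds one and goes to $\theta^+$. A test state goes to $\theta^0$ if the counter is zero; otherwise it subtracts one and goes to $\theta^+$. We may assume that the initial state is not the halting state.

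We use a standard kind of network encoding (cf. [4]). Take counter values $V_i$, state indicators $S_\theta$, and auxiliary variables $S'_\theta,O_\theta$ for nonhalting states, with $O_\theta=0$ for increment states. Update simultaneously
$$
\begin{aligned}
&S'_\theta\leftarrow S_\theta,\qquad O_\theta\leftarrow(S_\theta-V_{i(\theta)})_+\quad(\theta\text{ a test state}),\\
&V_i\leftarrow\Big(V_i+\sum_{\theta\text{ increments }i}S_\theta-\sum_{\theta\text{ tests }i}S_\theta\Big)_+,\qquad
S_\vartheta\leftarrow\Big(\sum_{\theta^+=\vartheta}(S'_\theta-O_\theta)+\sum_{\theta^0=\vartheta}O_\theta\Big)_+ .
\end{aligned}
$$
Starting with zero auxiliary variables, two updates execute one instruction. The map is positively homogeneous, so we may divide the initial vector by $w$ and the matrix by a large integer. Number the initial state $1$, the input counter $2$, and the halting state $d$. This gives

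**Lemma 4.** *There is a rational $d\times d$ matrix $W$, with $d\ge3$ and $\|W\|_2,\|W\|_\infty\le1$, such that*
$$
\xi^{-1}=e_1/w+e_2,\qquad \xi^m=(W\xi^{m-1})_+\quad(m\ge0)
$$
*stays in $[0,1]^d$, and $\xi_d^m>0$ for some $m$ if and only if $w\in\mathcal H$.*

### B. Pulse trains

Divide the coordinates into three consecutive groups $J_0,J_1,J_2$. Sweep $k$ consists of the *slots* $3k-3$, $3k-2$, $3k-1$, in which these groups are updated. *Stage* $t$ is slot $2t$. It lies in sweep $k(t)=1+\lfloor2t/3\rfloor$, and its group is $J_{2t\bmod3}$. Slot $2t+1$ updates the group of stage $t-1$.

A *train* is a summable sequence of vectors $(y_t)_{t\ge-1}$, called pulses, with $y_t$ supported in the group of stage $t$. It defines
$$
x^k=\sum_{k(t)=k}y_t,\qquad p^k=K\sum_{l>k}x^l. \tag{6}
$$
Thus $x^0=y_{-1}$, and the rule for $p$ in (4) holds automatically. Indexed by slots, the drives are
$$
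\begin{aligned}
D_j[2t]&=-(Qy_{t-1})_j-\sum_{i<j}Q_{ji}y_{t,i}-(KF)_j,\\
D_j[2t+1]&=\varepsilon_0y_{t-1,j}-\sum_{i>j}Q_{ji}y_{t-1,i}-(Qy_t)_j-(KF)_j .
\end{aligned} \tag{7}
$$
Here $F$ is the sum of the pulses in the current sweep and all later sweeps. It involves only stages $\ge t-1$ in the first line, and only stages $\ge t$ in the second. The drives are linear in the train. The train solves (4) precisely when
$$
(Q_{jj}+\varepsilon_1)y_{t,j}=(D_j[2t])_+,\qquad D_j[2t+1]\le0 \tag{8}
$$
for all $t\ge0$ and all $j$ updated in the respective slots.

### C. A track that leaves no trace

A *track* has eight coordinates: $1,1'\in J_0$; $4,4'\in J_1$; and $2,3,2',3'\in J_2$, in this order. Consider the following pulses.

| $t$ | $\eta_t$ | $\eta_{t+1}$ | $\eta_{t+2}$ |
|---|---|---|---|
| $0$ | $8e_1$ | $-6e_2-3e_3$ | $8e_4$ |
| $3$ | $-8e_1$ | $6e_{2'}+3e_{3'}$ | $-8e_4$ |
| $6$ | $8e_{1'}$ | $-6e_{2'}-3e_{3'}$ | $8e_{4'}$ |
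| $9$ | $-8e_{1'}$ | $6e_2+3e_3$ | $-8e_{4'}$ |

Set $\eta_t=0$ for other $t$. The essential property is
$$
\sum_t\eta_t=0. \tag{9}
$$
Call the sixteen pairs $(t,j)$ with $\eta_{t,j}\ne0$ *scheduled*. Let $\ell(t)$ be the first coordinate in the support of $\eta_t$, so that $|\eta_{t,\ell(t)}|\ge6$.

**Lemma 5.** *There is a rational symmetric matrix $T\succeq I/10$, with $T_{11}=26$, such that for $Q=T$ the train $\eta$ satisfies $D_j[2t]=(T_{jj}+\varepsilon_1)\eta_{t,j}$ at all scheduled pairs with $t\ge1$.*

*Proof.* Let
$$
B=\begin{pmatrix}26&24&24&26\\24&32&16&24\\24&16&32&24\\26&24&24&27\end{pmatrix},\qquad
T^0=\begin{pmatrix}B&B-I/3\\B-I/3&B\end{pmatrix},
$$
with $T^0$ indexed by $1,2,3,4,1',2',3',4'$. We have
$$
\langle x,Bx\rangle=24(x_1+x_2+x_3+x_4)^2+8(x_2-x_3)^2+2(x_1+x_4)^2+x_4^2 .
$$
The diagonal of $B^{-1}$ is $(\frac32,\frac16,\frac16,1)$, whose sum is less than $3$. Hence $B\succeq I/3$ and $T^0\succeq I/3$.

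When $a=\varepsilon_1=\varepsilon_2=0$, the matrix $T^0$ satisfies the required equations. Up to sign, they are
$$
32\cdot6=24\cdot8,\quad 32\cdot3=24\cdot8-16\cdot6,\quad 27\cdot8=24\cdot(6+3),\quad 26\cdot8=26\cdot8 .
$$
In general, add an unknown $\delta_{t,j}$ to the symmetric pair of entries $\{\ell(t-1),j\}$ for each equation. These fifteen pairs are distinct:
$$
12,\ 13,\ 24,\ 41,\ 12',\ 13',\ 2'4,\ 41',\ 1'2',\ 1'3',\ 2'4',\ 4'1',\ 1'2,\ 1'3,\ 24'.
$$
For the resulting matrix $T$, the equations become
$$
\eta_{t-1,\ell(t-1)}\,\delta_{t,j}=-\varepsilon_1\eta_{t,j}-((aT+\varepsilon_2I)F)_j .
$$
Each coordinate occurs twice, with opposite values, so $\|F\|_\infty\le8$ and $\|F\|_1\le50$. There is therefore a rational solution with
$$
\|\delta\|_\infty\le\frac{10^{-4}(16+50\cdot32)}{6-50\cdot10^{-4}}<0.03 .
$$
Thus $\|T-T^0\|_2\le7\cdot0.03$, and $T\succeq I/10$. ∎

### D. Coupling a track to the clock

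Put $q=1/11$. The *clock* has 48 coordinates $c_t,c'_t$, indexed by $t$ modulo $24$. Both belong to the group of stage $t$, with $c_t$ before $c'_t$. In each group, the clock coordinates come last. The clock train is
$$
\Lambda q^t(e_{c_t}+e_{c'_t}),
$$
where the large integer $\Lambda$ will be chosen at the end. For a track coordinate $j$, we set
$$
Q_{j,c'_t}=0,\qquad Q_{j,c_t}=\frac{\beta_{j,t}}{\Lambda q^t},\qquad \beta_{j,t+24}=q^{24}\beta_{j,t}\quad(t\in\mathbb Z).
$$
By (7), the clock contributes $-\Phi_j$ to the drive of $j$, where
$$
\Phi_j[2t]=\beta_{j,t-1}+a\sum_{t'}\beta_{j,t'},\qquad
\Phi_j[2t+1]=\beta_{j,t-1}+\beta_{j,t}+a\sum_{t'}\beta_{j,t'} .
$$
The sums run over the stages of the current and later sweeps. Since $Q$ is symmetric, the track also acts on the clock. Part (iii) below cancels this action where it matters.

**Lemma 6.** *Given $C_0>0$ and rationals $\varphi_{t,j}$ at the scheduled pairs, there is a rational $\beta$, independent of $\Lambda$, such that:*

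*(i) $\Phi_j[2t]=\varphi_{t,j}$ at the scheduled pairs;*

*(ii) $\Phi_j\ge C_0$ at every other update of the track in slots $0,\dots,47$;*

*(iii) for every $t$, the train $\eta$ contributes zero to $D_{c_t}[2t]$.*

*Proof.* The unknowns are $\beta_{j,t}$ for $-1\le t\le22$. Condition (iii) reads
$$
\sum_j\beta_{j,t}\,(\eta_{t-1}+\eta_t+aF)_j=0. \tag{10}
$$
By (9), it is automatic outside $0\le t\le12$. For $t=12$ it says $\beta_{4',12}=0$, which we impose.

There remain 28 equations. Assign the pivot $\beta_{j,t-1}$ to equation (i) at $(t,j)$, and the pivot $\beta_{\ell(t),t}$ to (10) for $0\le t\le11$. Comparing stages modulo $3$ shows that the pivots are distinct and that, for $a=0$, each equation contains only its own pivot. Divide each equation by that pivot's coefficient at $a=0$. The terms containing $a$ then have coefficients of total modulus at most $25a$, since $24/(1-q^{24})<25$ and $50/6<25$. Hence we can solve for the pivots, whatever the right-hand sides and the other unknowns. In particular, some rational $\beta^1$ satisfies (i) and (iii).

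Next let $\beta^0_{j,t}=9$ for $j\in\{1,1',4,4'\}$ and $\beta^0_{j,t}=8$ for the other $j$, except that
$$
\beta^0_{1,0}=\beta^0_{4',12}=0,\qquad \beta^0_{j,t-1}=0\ \text{ for scheduled }(t,j).
$$
For $a=0$, this satisfies (i) with $\varphi=0$. It also satisfies (10), whose left side is $72(-1)^{t-1}+72(-1)^t$ for $1\le t\le11$ and is zero for $t=0,12$. It gives $\Phi_j\ge8$ at every update in (ii).

For the actual $a$, correct the pivots of $\beta^0$ to restore these homogeneous equations. The corrections are at most $9\cdot25a/(1-25a)<0.03$. The corrected array $\tilde\beta^0$ therefore gives $\Phi_j>7$ at every update in (ii). Add a sufficiently large integer multiple of $\tilde\beta^0$ to $\beta^1$. ∎

### E. Assembly

**Lemma 7.** *There are a rational symmetric positive definite $Q$, rational vectors $\bar x,p^0$, a rational $\lambda>0$, and coordinates $j_0,g_0,g_1,h$ with the following properties. For every integer $w\ge1$, the vector $x^0=\bar x-(\lambda/w)e_{j_0}$ is nonnegative, and the solution of (4) satisfies:*

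*(a) if $w\notin\mathcal H$, then $x^k_{g_0}=x^k_{g_1}=0$ for all $k$, and $(x^k,p^k)\to0$ geometrically;*

*(b) if $w\in\mathcal H$, then $x^k_{g_0}+x^k_{g_1}>0$ for some $k\ge1$.*

*Moreover, $p_h^0=0$, and row $h$ of $Q$ is positive at $h,g_0,g_1$ and zero elsewhere.*

*Proof.* **The matrix outside the clock.** Take $2d$ tracks, labeled $(i,b)$ with $1\le i\le d$ and $b\in\{0,1\}$. We call $b$ the *bank*. Add one coordinate $h\in J_0$, and let $g_b$ be coordinate $1$ of track $(d,b)$. With $\kappa=q^{12}$, specify the following symmetric entries.

- Each track has the diagonal block $T$.
- The entry between coordinate $1$ of track $(i,b)$ and coordinate $4'$ of track $(l,1-b)$ is $(26+\varepsilon_1)\kappa W_{il}$.
- $Q_{hh}=1$ and $Q_{h,g_0}=Q_{h,g_1}=1/100$.

All other entries among these coordinates vanish, and $h$ is not coupled to the clock. This part of $Q$ is positive definite, because its entries outside the diagonal blocks form a matrix of norm at most $27\kappa+\sqrt2/100<1/10$.

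**The train.** Write $t=12m+t'$ with $0\le t'\le11$, and call $m$ the *generation* of $t$. The proposed train is the sum of the clock train and two others.

- The *data* pulse is $\kappa^m\xi_i^m\eta_{t'}$ on track $(i,m\bmod2)$.
- The *offset* pulse on that track equals $8\kappa^m$ on the support of $\eta_{t'}$ if $t'\ge1$ and $i<d$. Otherwise it is zero.

The total is nonnegative on all tracks with $i<d$. The initial vector $x^0=y_{-1}$ has the stated form, where $j_0$ is coordinate $4'$ of track $(1,1)$ and $\lambda=8/\kappa$.

By (9), the data contribute nothing to $p^0=K\sum_{t\ge0}y_t$. The other two trains give rational geometric series. Hence $p^0$ is rational and independent of $w$, and $p_h^0=0$.

**Updates of the tracks.** Generation $m\ge0$ occupies sweeps $8m+1,\dots,8m+8$. By (9), the data part of $F$ consists only of the remaining pulses of the current generation. In particular, it vanishes on the other bank. Lemma 5 now shows that, at a scheduled update with $t'\ge1$, the data contribute $Q_{jj}+\varepsilon_1$ times the prescribed data value.

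At $t'=0$, the preceding data pulse is $-8\kappa^{m-1}\xi_l^{m-1}$ on coordinate $4'$ of track $l$ in the other bank. Its contribution to the drive of coordinate $1$ of track $(i,m\bmod2)$ is
$$
(26+\varepsilon_1)\,8\kappa^m(W\xi^{m-1})_i. \tag{11}
$$

Since $\xi^m\in[0,1]^d$, the data and offsets together contribute at most $C_0q^t$ to any track drive in slots $2t$ and $2t+1$. The constant $C_0$ is independent of $w$ and $\Lambda$. Apply Lemma 6 with this constant to each track of bank $0$. Choose $\varphi_{t,j}$ to be the offsets' contribution to the drive, minus $Q_{jj}+\varepsilon_1$ times the prescribed offset. For bank $1$, shift $\beta$ by twelve stages and multiply it by $\kappa$.

The offset and clock trains are multiplied by $\kappa$ under a shift of twelve stages, with the banks exchanged and the clock relabeled. Hence Lemma 6 applies in every generation. At unscheduled updates it gives $\Phi_j\ge C_0q^t$, so the total drive is nonpositive. At scheduled updates with $t'\ge1$, the total drive is $(Q_{jj}+\varepsilon_1)y_{t,j}$. At $t'=0$ it is (11), whose positive part is $(26+\varepsilon_1)8\kappa^m\xi_i^m$. Thus (8) holds at every track update whose prescribed value is nonnegative.

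**Updates of the clock.** Give the clock block the diagonal entries $11$ at $c_t$ and $10$ at $c'_t$. Put $-2+\delta_{t,j}$ at the pair $\{c_{t-1},j\}$ for $j\in\{c_t,c'_t\}$, and put $1$ at all other pairs.

Consider the updates of $c_t,c'_t$ in slot $2t$. For the clock alone, with $a$, the $\varepsilon_i$, and the $\delta_{t,j}$ equal to zero, their equations are $11q=2-1$ and $10q=2-1-q$. Both hold. In the full system, the data contribute exactly zero, by Lemma 6(iii) and $Q_{j,c'_t}=0$. Dividing the equations by $\Lambda q^{t-1}$ therefore gives
$$
\delta_{t,j}=-q\varepsilon_1-\frac{(KF^{\rm clock})_j}{\Lambda q^{t-1}}+O(\Lambda^{-2}).
$$
The last term comes from the offsets. It is rational, has period $24$ in $t$, and is independent of $w$ and $\delta$. Since $\|F^{\rm clock}\|_1\le2.2\Lambda q^{t-1}$, these 48 linear equations have a rational solution with $\|\delta\|_\infty<0.01$ for large $\Lambda$.

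It remains to show that all other clock drives are negative. The clock train's contributions to (7) satisfy these bounds:

- In slot $2t$, the explicit $Q$-terms total at most $-2\Lambda q^{t-1}$. The $K$-term has modulus at most $0.01\Lambda q^{t-1}$.
- In slot $2t+1$, the explicit $Q$-terms total at most $-2\Lambda q^t$ if $j\ne c_{t-1}$, and at most $(-11+4.02)\Lambda q^t$ if $j=c_{t-1}$. The $\varepsilon_0$- and $K$-terms together have modulus at most $0.01\Lambda q^t$.

The tracks contribute $O(\Lambda^{-1})q^t$, uniformly in $w$. So these drives are negative for large $\Lambda$.

**Positive definiteness.** Subtract the all-ones matrix from the clock block. Row $c_t$ then has diagonal entry $10$ and three other nonzero entries, each of modulus at most $3.01$. Row $c'_t$ has diagonal entry $9$ and one such entry. Hence the clock block is at least $0.9I$. Its coupling to the tracks is $O(\Lambda^{-1})$, so $Q$ is positive definite for large $\Lambda$.

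**Conclusion.** As long as $\xi_d^m=0$, the tracks $(d,b)$ vanish and the drive of $h$ is zero, so all of (8) holds. If $w\notin\mathcal H$, the train therefore solves (4) forever, and (6) gives (a).

If $w\in\mathcal H$, let $m$ be the first index with $\xi_d^m>0$. Since $p^k=p^0-K\sum_{l=1}^kx^l$, each drive is determined by the initial state and earlier updates. By induction, the solution agrees with the train through the update of $g_{m\bmod2}$ at stage $12m$. That update has the value $8\kappa^m\xi_d^m>0$, which gives (b). ∎

## V. Initialization, feasibility, and boundedness

Combining the lemmas yields the main result.

**Theorem 1.** *Fix any positive rational control parameters with $\alpha_G\le10^{-4}\rho$, and let $\mathcal H$ be a recursively enumerable set of positive integers. There are a rational linear program with a unique optimal solution, rational initial multipliers $\mu^0$, and rational initial points*
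$$
v^0(w)=\bar v-\frac{\lambda}{w}\,e_{j_0}\in\mathcal B,\qquad w=1,2,\dots,
$$
*such that the algorithm, with one consensus block and scalar subblocks, behaves as follows.*

*(i) If $w\notin\mathcal H$, the run is feasible and converges R-linearly to a KKT pair.*

*(ii) If $w\in\mathcal H$, then $L^k\to-\infty$ and $\liminf_k\|\mu^k\|/k>0$.*

*Proof.* Choose $s$ so large that the $\varepsilon_i$ in (3) are at most $10^{-4}$. Apply Lemma 7, and then Lemma 3 to the bounded set of initial vectors that it provides.

If $w\notin\mathcal H$, then $E^k$ is nonincreasing and tends to zero. Hence $E^k\ge0$ for all $k$, and Lemmas 3 and 1 give (i).

Let $w\in\mathcal H$, and suppose that $E^k\ge0$ for all $k$. Lemma 2 gives $x^k\to0$. On the other hand,
$$
p_h^k=-\sum_{l=1}^k\Big((a+\varepsilon_2)x_h^l+\frac a{100}\big(x_{g_0}^l+x_{g_1}^l\big)\Big).
$$
Every summand is nonnegative, and one is positive by Lemma 7(b). Thus $p_h^k\le-c$ for large $k$. Then $\liminf D_h^k\ge c$ in (4), which contradicts $x_h^k\to0$. So some $E^k$ is negative. Lemma 3 gives $L^k<f^*$ at the first such $k$, and Lemma 1 gives (ii). ∎

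References [1, 2] also introduce dual models with a built-in bound. In these, for a designated set of multipliers, a component of (1) is skipped whenever it would leave an interval $[0,u_\mu]$.

**Theorem 2.** *For the parameters of Theorem 1, there are a fixed rational linear program and fixed initial multipliers with the following properties.*

*(i) The set of rational initial primal points with bounded dual sequences is $\Pi^0_1$-complete, and hence undecidable. The same holds for feasibility.*

*(ii) No computable function of the initial point bounds the first iteration at which an infeasible run has $L^k<f^*$.*

*(iii) If sufficiently large bounds $u_\mu$ are built into any set of multipliers, feasibility and convergence to a KKT pair remain undecidable.*

*Proof.* Take $\mathcal H$ to be the halting set. The iterates are rational and computable, so infeasibility is recursively enumerable. By Lemma 1, it is equivalent to unboundedness. Theorem 1 gives the matching hardness, which proves (i). A computable bound in (ii) would decide feasibility.

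For (iii), take $u_\mu\ge3R$. By Lemma 3, no step is skipped up to and including the first iteration with $L^k<f^*$. Thus the runs with $w\notin\mathcal H$ are unchanged, and those with $w\in\mathcal H$ still reach $L^k<f^*$. Skipping dual steps preserves the monotonicity of $L^k$, while $L=f^*$ at every KKT pair. The latter runs therefore cannot converge to one. ∎

The limit in Theorem 1(i) is degenerate: $X$ is at its lower bound and has zero reduced cost. A standard invariant-set argument shows that some degeneracy is necessary. Call a KKT pair *strictly complementary* if $(\hat f+A^T\mu)_j\ne0$ whenever $v_j$ is at a bound.

**Theorem 3.** *There is a procedure that takes any rational instance of Sec. II and correctly reports whether the dual sequences are bounded whenever it terminates. It terminates unless the run converges to a KKT pair that is not strictly complementary.*

*Proof.* Let $\mathcal T$ be the iteration map, and write $z^k=(v^k,\mu^k)$. Run two searches in parallel. The first looks for $k$ with $L^k<Nf^*$. The second looks for $k$ and a bounded semialgebraic set $\mathcal E$, defined over $\mathbb Q$, with $z^k\in\mathcal E$ and $\mathcal T(\mathcal E)\subseteq\mathcal E$. Each candidate can be tested, since the first-order theory of the reals is decidable [14]. By Lemma 1, the first search succeeds exactly on unbounded runs. Success of the second proves boundedness.

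Suppose that $z^k$ converges to a strictly complementary pair $\bar z$. Near $\bar z$, every subproblem has a constant active set, so $\mathcal T$ agrees with a rational affine map $\mathcal S$. Take a tail of the run inside this neighborhood. Its affine hull $\mathcal A$ is rational, contains $\bar z$, and is invariant under $\mathcal S$. Every point of $\mathcal A$ is an affine combination of tail iterates, so its $\mathcal S$-orbit tends to $\bar z$.

Consequently $\bar z$ is the unique fixed point in $\mathcal A$, and so it is rational. Also, the linear part of $\mathcal S|_{\mathcal A}$ has spectral radius less than one. A small rational Lyapunov ellipsoid about $\bar z$ in $\mathcal A$ is then a suitable $\mathcal E$. ∎

Lemma 7 also permits $a=\varepsilon_0=\varepsilon_1=\varepsilon_2=0$. Then $p^k=0$, and (4) is exact cyclic coordinate descent on the nonnegative orthant. For nonnegative least squares with nonzero columns, this method converges linearly [10]. Exact questions about its limit can still be undecidable.

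**Theorem 4.** *There is a fixed rational positive semidefinite quadratic form, with positive diagonal, for which it is undecidable whether cyclic coordinate descent on the nonnegative orthant converges to the origin from a given rational point.*

*Proof.* Apply Lemma 7 to the halting set with these zero parameters. Put $g=e_{g_0}+e_{g_1}$, and choose a rational $\omega>0$ with $Q-\omega gg^T\succ0$. Append two variables $\zeta',\zeta\ge0$, initially zero and updated last in this order. Minimize
$$
\tfrac12\langle x,(Q-\omega gg^T)x\rangle+\tfrac\omega2\big(\langle g,x\rangle+\zeta'-\zeta\big)^2 .
$$
The last two updates are $\zeta'\leftarrow(\zeta-\langle g,x\rangle)_+$ and $\zeta\leftarrow\max\{\zeta,\langle g,x\rangle\}$. While both variables vanish, $x$ follows (4). If $w\notin\mathcal H$, they vanish forever and $x^k\to0$. If $w\in\mathcal H$, then $\zeta$ becomes positive and never decreases. ∎

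## VI. Discussion and Summary

For constant parameters, feasibility of the algorithm of [1] is equivalent to boundedness of its dual sequences, and either implies linear convergence. No algorithm decides these hypotheses from the initial data, even for one fixed linear program whose solution is known. Every decidable sufficient condition for them must therefore miss some convergent runs. Several points delimit this conclusion.

First, the use of one consensus block is not essential. Repeating the constraints and initial values in $N$ blocks produces $N$ identical copies of the run.

Second, the theorems concern exact arithmetic and the verification of given initial values. They make no claim of robustness to rounding, and they do not exclude provable convergence for special families of initializations.

Third, the condition $\alpha_G\le10^{-4}\rho$ is in line with the low dual coefficients recommended in [1]. The constant has not been optimized. We have not proved undecidability for arbitrary $\alpha_G/\rho$.

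Finally, only $\Gamma^T\Gamma$ enters (4), so individual constraints can be scaled down at will if they are repeated. The construction does, however, require $\rho\|\Gamma\|^2$ to be large relative to $\sigma$. Whether boundedness is decidable when the proximal weights dominate the whole constraint matrix remains open.
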